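\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\gap}{gap}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title{The exact efficiency bound for 1:$M$ matching\\ and a propensity score augmentation that attains it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching each study participant to a fixed number $M$ of participants in the other treatment arm is a transparent way to remove confounding, but it has a cost in precision. Ulloa-P\'erez, Carone and Luedtke (2024) found how much of this cost can be recovered by adding fixed covariates to a logistic propensity score model. What remains is of order $1/M$, and can be an arbitrarily large multiple of the nonparametric efficiency bound. In this work, we determine the smallest cost achievable by any 1:$M$ matching rule that does not look at the outcomes. It is an explicit rounding term, of order at most $1/M^2$, and it never exceeds one eighth of the efficiency bound. We prove the lower bound as a convolution theorem and as a local asymptotic minimax theorem. We then show that ordinary nearest-neighbor matching on the maximum likelihood propensity score attains it, once the logistic model is augmented with a single covariate built from the observed covariates and treatments. No smoothness of the outcome regression is required.
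\end{abstract}

\section{Introduction}

In an observational study, treated and untreated participants usually differ before treatment, and a comparison of their outcomes has to be adjusted for these differences. Matching does so by imputing the missing potential outcome of each participant from $M$ similar participants in the other arm. Following \citet{rr1983}, similarity is often measured by the propensity score alone, and $M$ is usually small.

This simplicity costs precision. With $M$ fixed, the asymptotic variance of the propensity score matching estimator of the average treatment effect exceeds the nonparametric efficiency bound, although estimating the score reduces the excess \citep{ai2006,ai2016}. \citet{ucl2024} asked how far this reduction can be pushed by adding covariates to the propensity score model. Their main theorem gives the maximal gain over all fixed augmentation functions, and shows that one well-chosen covariate achieves it. An excess variance $\delta_M$, proportional to $1/M$, remains.

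Other remedies have been studied. \citet{yz2023} match on both the propensity score and the prognostic score of \citet{hansen2008}; the variance they report removes one component of $\delta_M$, and its excess is still proportional to $1/M$. \citet{ldh2023} and \citet{hh2024} let $M$ diverge. \citet{wz2023} obtain efficiency from an integer program in which the number of matches is not fixed in advance, and they point out that matching differs from weighting through an integrality constraint. \citet{hc2026} reduce variance by letting the number of matches vary between participants. To our knowledge, the best precision compatible with a fixed $M$ has not been identified.

In this work, we identify it. Among all 1:$M$ matching rules that do not use the outcomes being averaged, the smallest possible excess over the efficiency bound is an explicit quantity $\Delta_M$, which reflects only the fact that a participant is used as a match a whole number of times. It is strictly smaller than $\delta_M$ unless both vanish, and it is at most a fraction $1/\{4M(M+1)\}$ of the efficiency bound. As in \citet{ucl2024}, a one-dimensional augmentation of the logistic model suffices to reach the optimum. Our covariate escapes their upper bound on the gain because it is not a fixed function: it depends on the covariates and treatments in the sample.

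Several ingredients are borrowed. Using donors as equally often as possible is a classical device in survey imputation. For a single imputation cell, the variance that this adds, and its maximum of one eighth, are known \citep{hhm1953,kk1984}. Subclassification on the propensity score with many subclasses was analyzed by \citet{wzh2016}, and we use cross-fitting as in \citet{dml2018}. Averaging over a diffuse normal prior is a standard route to the H\'ajek--Le Cam theorems \citep[Chapter~8]{vdv1998}. Our contributions are the lower bound over all matching rules, its attainment under confounding by continuous covariates, and the realization of the optimal rule by propensity score augmentation.

Section~\ref{sec:review} recalls what is known about the 1:$M$ matching estimator. Section~\ref{sec:main} states the exact bound and constructs the estimator that attains it. Section~\ref{sec:num} quantifies the improvement in examples, and Section~\ref{sec:disc} discusses limitations. Proofs are collected in the Appendix.

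\section{Review of results on augmented 1:$M$ matching}\label{sec:review}

\subsection{Statistical setup}

We observe independent copies $O_1,\ldots,O_n$ of $O=(W,A,Y)\sim P_0$. The covariate vector $W\in\mathcal W\subseteq\mathbb R^{p+1}$ has first entry one, $A\in\{0,1\}$ is the treatment, and $Y\in\mathbb R$ is the outcome. Let $\pi_0(w):=P_0(A=1\mid W=w)$, and write
\[
\omega_0(a,w):=\frac{1}{P_0(A=a\mid W=w)}
\]
for the inverse probability weight. Let $\mu_0(a,w)$ and $\sigma^2(a,w)$ be the mean and variance of $Y$ given $(A,W)=(a,w)$. Set $\tau_0(w):=\mu_0(1,w)-\mu_0(0,w)$ and $\varepsilon:=Y-\mu_0(A,W)$. Inside expectations, we often omit the arguments $(A,W)$.

The target is $\psi_0:=E_0\{\tau_0(W)\}$, which is the average treatment effect under the usual conditions of no interference, consistency, exchangeability and positivity. We write $\psi(P)$ for the same summary of another distribution $P$. The efficient influence function and the nonparametric efficiency bound \citep{hahn1998} are
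\[
D(O):=\tau_0(W)-\psi_0+(2A-1)\,\omega_0(A,W)\,\varepsilon,\qquad
\sigma^2_{NP}:=E_0(D^2)=\var_0\{\tau_0(W)\}+E_0(\omega_0^2\sigma^2).
\]

\subsection{Definition of 1:$M$ matching estimators}

The integer $M\geq1$ is fixed throughout. A 1:$M$ matching rule assigns to each unit $i$ a set $J(i)$ of $M$ units from the other arm. If $K_i$ is the number of these sets that contain unit $i$, the corresponding estimator is
\begin{equation}\label{eq:est}
\psi_n:=\frac1n\sum_{i=1}^n(2A_i-1)\Big\{Y_i-\frac1M\sum_{l\in J(i)}Y_l\Big\}=\frac1n\sum_{i=1}^n(2A_i-1)\,\omega_iY_i,\qquad \omega_i:=1+\frac{K_i}{M}.
\end{equation}
If an arm has fewer than $M$ units, we use the last expression with every $K_i=0$. In all cases,
\begin{equation}\label{eq:weights}
M\omega_i\in\mathbb Z,\qquad \omega_i\geq1,\qquad \sum_{i=1}^n\omega_i\leq 2n.
\end{equation}
Nearest-neighbor matching on a score $\pi$ takes for $J(i)$ the $M$ units $l$ of the other arm with the smallest values of $|\pi(W_l)-\pi(W_i)|$. We denote the resulting estimator by $\psi_n(\pi)$.

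\subsection{Large-sample behavior under fixed augmentation}

Suppose that $\pi_0(w)=\expit(\theta_0^\top w)$, and let $\sigma_M^2$ be the asymptotic variance of $\psi_n(\pi_0)$ given by \citet{ai2006}. A vector-valued function $q$ on $\mathcal W$ defines the augmented model
\[
\mathcal M(q):=\big\{w\mapsto\expit\{\theta^\top w+\gamma^\top q(w)\}\big\}.
\]
By the theory of \citet{ai2016}, matching on a discretized maximum likelihood estimate in $\mathcal M(q)$ lowers the asymptotic variance from $\sigma_M^2$ by an amount $\gain(q)\geq0$. Theorem~1 of \citet{ucl2024} states that, over all fixed square-integrable $q$ with invertible information matrix, $\gain(q)$ is maximized by
\[
h_0(w):=\sum_{a=0}^1\omega_0(a,w)\big[\mu_0(a,w)-E_0\{\mu_0(a,W)\mid\pi_0(W)=\pi_0(w)\}\big],
\]
and that $\gain(h_0)=E_0\{\pi_0(1-\pi_0)h_0^2\}$. Their Corollary~1, an algebraic identity among these second moments, can be written as
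\begin{equation}\label{eq:delta}
\sigma^2_M-\gain(h_0)=\sigma^2_{NP}+\delta_M,\qquad \delta_M:=\frac1{2M}E_0\big\{(\omega_0^2-1)(\sigma^2+\zeta)\big\},
\end{equation}
where $\zeta(a,w):=\var_0\{\mu_0(a,W)\mid\pi_0(W)=\pi_0(w)\}$. We write $\delta_M^\circ\leq\delta_M$ for the same expression with $\zeta$ deleted. When both scores are correctly specified, the variance expression of \citet{yz2023} reduces to $\sigma^2_{NP}+\delta^\circ_M$.

\section{Optimal augmentation for the 1:$M$ matching estimator}\label{sec:main}

\subsection{Using the observed design to gain efficiency}

The two terms of $\delta_M$ have different origins. The term in $\zeta$ appears because units with the same propensity score may have different prognoses. The term in $\sigma^2$ appears because the scores are irregularly spaced, so that some units are used far more often than their neighbors. Both features can be altered by an analyst who has seen the covariates and treatments but not the outcomes.

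We call a 1:$M$ matching estimator \emph{outcome-blind} if the sets $J(i)$ are measurable functions of $(W_l,A_l)_{l\leq n}$ and of an auxiliary random element $U_n$, which is independent of the sample and has a law that does not vary with the sampling distribution. The rule is otherwise arbitrary, and may even be tailored to $P_0$. This class contains matching on $\mathcal M(q)$ for every fixed $q$, including $h_0$. It also contains augmentations of growing dimension, matching on several scores, and matching by integer programming.

To compare such estimators, we must rule out superefficiency. For $r>0$, let
\[
\mathcal P_n(r):=\big\{P\ll P_0:\ |dP/dP_0-1|\leq rn^{-1/2}\big\},
\]
and let $\mathcal P_n^0(r)$ consist of those $P\in\mathcal P_n(r)$ whose propensity score is $\pi_0$. The \emph{local risk} of an estimator sequence is
\[
\mathcal R(\psi_n):=\lim_{r\to\infty}\liminf_{n\to\infty}\sup_{P\in\mathcal P_n^0(r)}E_P\min\big[n\{\psi_n-\psi(P)\}^2,\,r\big].
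\]
We call $\psi_n$ \emph{regular with limit $F$} if $n^{1/2}\{\psi_n-\psi(P_n)\}$ converges in law to $F$ under $P_n$ whenever, for some $r$, $P_n\in\mathcal P_n^0(r)$ for all large $n$. If $F=N(0,v)$, then $\mathcal R(\psi_n)=v$. Thus $\sigma^2_M-\mathcal R(\psi_n)$ extends the notion of efficiency gain to any matching rule. Using the smaller sets $\mathcal P_n^0(r)$ in these definitions strengthens the lower bound below, which then applies even when the propensity score is known.

Rules trained on the outcomes of a separate sample of size $m_n=o(n)$ are also covered by that bound. Indeed, the chi-square divergence of the law of such a sample under $P\in\mathcal P_n(r)$ from its law under $P_0$ is at most $(1+r^2/n)^{m_n}-1\to0$, so the sample can be treated as part of $U_n$.

\subsection{Maximizing the efficiency gain over all matching rules}

Let $\varphi(x):=(x-\lfloor x\rfloor)(\lfloor x\rfloor+1-x)$. This is the smallest variance of an integer-valued random variable with mean $x$. Define
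\begin{equation}\label{eq:Delta}
\Delta_M:=\frac1{M^2}E_0\big[\sigma^2(A,W)\,\varphi\{M\omega_0(A,W)\}\big],\qquad \Sigma_M:=\sigma^2_{NP}+\Delta_M .
\end{equation}
Our main result uses three conditions.

\begin{condition}\label{c:pos}
Positivity: there is an $\eta>0$ with $\eta\leq\pi_0(W)\leq1-\eta$ almost surely.
\end{condition}

\begin{condition}\label{c:mom}
Moments: $E_0|Y|^\nu<\infty$ for some $\nu>2$.
\end{condition}

\begin{condition}\label{c:log}
Logistic model: $\pi_0(w)=\expit(\theta_0^\top w)$, the set $\mathcal W$ is bounded, $E_0(WW^\top)$ is invertible, and the law of the vector $W$ has no atoms.
\end{condition}

\begin{theorem}[Exact efficiency bound for 1:$M$ matching]\label{thm}
Suppose that Conditions~\ref{c:pos} and~\ref{c:mom} hold.
\begin{enumerate}[(a)]
\item Every outcome-blind 1:$M$ matching estimator satisfies $\mathcal R(\psi_n)\geq\Sigma_M$. If it is regular with limit $F$, then $F$ is the convolution of $N(0,\Sigma_M)$ with some probability distribution.
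\item Suppose that Condition~\ref{c:log} also holds. There is a function $q_n:\mathcal W\to\mathbb R$, computed from $(W_i,A_i)_{i\leq n}$ and external random numbers without knowledge of $P_0$, with the following property. If $\pi_n^*$ is the maximum likelihood fit in $\mathcal M(q_n)$, then, for every $r$ and under every sequence $P_n\in\mathcal P_n(r)$,
\[
n^{1/2}\{\psi_n(\pi_n^*)-\psi(P_n)\}\rightsquigarrow N(0,\Sigma_M).
\]
In particular, $\psi_n(\pi_n^*)$ is outcome-blind and regular, and its local risk is $\Sigma_M$.
\end{enumerate}
\end{theorem}

The estimator in (b) is the plain estimator \eqref{eq:est}, computed on all $n$ units, with no regression adjustment and no discretization. The functions $\mu_0$ and $\sigma^2$ need only be measurable. The next result compares the bound with \eqref{eq:delta}.

\begin{corollary}[Gain in efficiency beyond fixed augmentation]\label{cor}
Under Conditions~\ref{c:pos}--\ref{c:log}, the following hold.
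\begin{enumerate}[(a)]
\item The maximum of $\sigma^2_M-\mathcal R(\psi_n)$ over outcome-blind 1:$M$ matching estimators is
\[
\gain(h_0)+(\delta_M-\Delta_M).
\]
Moreover, $\Delta_M<\delta_M$ unless $\delta_M=0$, and $\Delta_M<\delta_M^\circ$ unless $\delta_M^\circ=0$.
\item The remaining inefficiency satisfies
\[
\Delta_M\leq\min\Big\{\frac{E_0(\sigma^2)}{4M^2},\ \frac{\sigma^2_{NP}}{4M(M+1)}\Big\}.
\]
\item $\Delta_M=0$ if and only if $M\omega_0(A,W)$ is an integer almost surely on $\{\sigma^2(A,W)>0\}$. If $\pi_0(W)$ has a Lebesgue density, then $M^2\Delta_M\to E_0(\sigma^2)/6$ as $M\to\infty$.
\end{enumerate}
\end{corollary}

By part (b), the optimal estimator has asymptotic efficiency at least $8/9$ with one match, $24/25$ with two, and $48/49$ with three. By part (c), the order $1/M^2$ cannot in general be improved.

\subsection{Constructing the optimal augmentation covariate}

We obtain Theorem~\ref{thm}(b) in two steps. Proposition~\ref{prop:clt} shows that an explicit matching rule attains $\Sigma_M$. Proposition~\ref{prop:aug} then shows that this rule is nearest-neighbor matching on an augmented propensity score.

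The rule is given in Algorithm~\ref{alg}. It forms small blocks of units that are alike in both propensity and prognosis. Within a block, it places each arm on an evenly spaced grid, so that the units of one arm are used almost equally often. It depends on a block size $k=k_n$ and a number of strata $L=L_n$.

\begin{algorithm}[ht]
\caption{1:$M$ matching with evenly spaced blocks.}\label{alg}
\begin{enumerate}[1.,leftmargin=*]
\item Split the indices into two fixed folds of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For $j=1,2$, use only data outside fold $j$ to obtain a score $\hat\pi_j:\mathcal W\to[0,1]$ and a stratification $g_j:\mathcal W\to\{1,\ldots,L\}$.
\item Sort fold $j$ by $g_j(W_i)$, then by $\hat\pi_j(W_i)$, then by index. Cut the sorted list into consecutive blocks of size $k$, adding any remainder to the last block. Let $n_c<2k$ be the size of block $c$, and let $n_{c,a}$ be its number of units in arm $a$.
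\item Independently for each $(c,a)$, give these $n_{c,a}$ units the ranks $1,\ldots,n_{c,a}$ in uniformly random order. Give unit $i$ of block $c$ the position
\[
t_i:=(\mathrm{rank}_i-A_i/\sqrt2)/n_{c,A_i}\in(0,1].
\]
\item Match each unit to the $M$ units of the other arm in its block whose positions are closest to its own, and let $\hat\psi_n$ be the estimator \eqref{eq:est}. If some $n_{c,a}<M$, match arbitrarily.
\end{enumerate}
\end{algorithm}

The irrational shift in Step 3 only serves to prevent ties. With $\|\cdot\|$ the $L^2$ norm for the law of $W$ under $P_0$, define
\[
\alpha_j:=\|\hat\pi_j-\pi_0\|,\qquad \beta_j:=\max_{a\in\{0,1\}}\ \min_{f:\{1,\ldots,L\}\to\mathbb R}\|\mu_0(a,\cdot)-f\circ g_j\| .
\]

\begin{condition}\label{c:tune}
Tuning: $k/\log n\to\infty$ and $kL=O(n^{1/2-1/\nu})$. Under $P_0$, for $j=1,2$, we have $\alpha_j+\beta_j=o_P(1)$ and $\alpha_j\beta_j=o_P(n^{-1/2})$.
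\end{condition}

Under Conditions~\ref{c:pos}--\ref{c:log}, Condition~\ref{c:tune} holds for the following outcome-blind \emph{default choices}. Take $k=\lceil\log^2n\rceil$, let $\hat\pi_j$ be the unaugmented logistic maximum likelihood fit, and let $g_j(w)$ label the cell containing $w$ in a grid of cubes of side $1/\log n$. Then $L=O(\log^pn)$, and $\sup_w|\hat\pi_j(w)-\pi_0(w)|=O_P(n^{-1/2})$ by root-$n$ consistency of logistic regression. Also $\beta_j\to0$, because uniformly continuous functions are dense in $L^2$.

Let $c(i)$ be the block of unit $i$, and let $\bar Y_{c,a}$ be the mean outcome in arm $a$ of block $c$. Set $\bar\omega_i:=n_{c(i)}/n_{c(i),A_i}$ and $\hat\varepsilon_i:=Y_i-\bar Y_{c(i),A_i}$, and define the variance estimator
\[
\hat\Sigma_M:=\frac1n\sum_{i=1}^n\Big[(\bar Y_{c(i),1}-\bar Y_{c(i),0}-\hat\psi_n)^2+\Big\{\bar\omega_i^2+\frac{\varphi(M\bar\omega_i)}{M^2}\Big\}\hat\varepsilon_i^2\Big].
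\]

\begin{proposition}[Guarantee for matching with evenly spaced blocks]\label{prop:clt}
Suppose that Conditions~\ref{c:pos}, \ref{c:mom} and~\ref{c:tune} hold. For every $r$ and under every sequence $P_n\in\mathcal P_n(r)$, we have $n^{1/2}\{\hat\psi_n-\psi(P_n)\}\rightsquigarrow N(0,\Sigma_M)$, and $\hat\Sigma_M\to\Sigma_M$ in probability.
\end{proposition}

Wald intervals based on $\hat\Sigma_M$ are therefore asymptotically valid whenever $\Sigma_M>0$. The proposition does not use the logistic model.

\begin{proposition}[Realization by a single augmentation covariate]\label{prop:aug}
Suppose that Conditions~\ref{c:pos}--\ref{c:log} hold and that the default choices are used. One can compute $q_n:\mathcal W\to\mathbb R$ from $(W_i,A_i)_{i\leq n}$ and external random numbers so that, with $P_0$-probability tending to one, the following hold: the likelihood in $\mathcal M(q_n)$ has a maximizer, all maximizers give the same fitted values $\pi_n^*(W_i)$, and $\psi_n(\pi_n^*)=\hat\psi_n$. Moreover,
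\[
\frac1n\sum_{i=1}^n|\pi_n^*(W_i)-\pi_0(W_i)|=O_P(n^{-1/2}\log^3n).
\]
\end{proposition}

The covariate is built in Appendix~\ref{app:aug} from a linear projection and a one-dimensional root search, and it does not depend on $M$. Its fitted values send each block to a short interval, well separated from the others, within which the units are arranged according to the positions $t_i$. On the exceptional event, $\psi_n(\pi_n^*)$ may be defined by any outcome-blind rule.

\section{Illustration of predicted gains}\label{sec:num}

The improvement over fixed augmentation is unbounded. Let $v(W)$ be bounded and not almost surely a function of $\pi_0(W)$, and replace $Y$ by $Y+\lambda v(W)$. This strengthens a prognostic variable and leaves $\tau_0$, $\omega_0$ and $\sigma^2$ unchanged. Hence $\sigma_{NP}^2$ and $\Sigma_M$ are unchanged, whereas $\delta_M$ grows like $\lambda^2$.

The improvement is also large in the four simulation scenarios of \citet{ucl2024}. There $M=1$ and $\sigma^2\equiv1$, so Corollary~\ref{cor}(b) gives $\Delta_1\leq1/4$. Table~\ref{tab} combines this bound with the theoretical variances in their Table~2. In every scenario, more than 97\% of the excess variance left by $h_0$ is removed. These figures are asymptotic variances, not simulation results.

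\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
scenario & $\sigma^2_{NP}$ & no augmentation & augmentation by $h_0$ & augmentation by $q_n$\\ \hline\hline
1 & 20.22 & 34.22 & 30.55 & $\leq 20.47$\\
2 & 19.17 & 42.62 & 31.82 & $\leq 19.42$\\
3 & 18.83 & 34.62 & 28.97 & $\leq 19.08$\\
4 & 17.78 & 39.99 & 29.94 & $\leq 18.03$\\ \hline
\end{tabular}
\caption{Asymptotic variances for 1:1 matching. Columns two to four are as reported by \citet{ucl2024}. The last column adds $1/4$ to the second.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

With a fixed number of matches, the only unavoidable loss comes from rounding the inverse probability weight to a multiple of $1/M$. The rest of the inefficiency of propensity score matching can be removed before any outcome is seen. In practice one would run Algorithm~\ref{alg} directly; Proposition~\ref{prop:aug} shows that doing so is a form of propensity score augmentation.

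Our results have three limitations. First, they are asymptotic, and the default cubes are impractical unless $p$ is small. For larger $p$, it is natural to let $g_j$ discretize bounded estimates $\hat\mu_j(0,w)$ and $\hat\mu_j(1,w)$ on a grid of $L$ squares. Then $\beta_j\leq\max_a\|\hat\mu_j(a,\cdot)-\mu_0(a,\cdot)\|+O(L^{-1/2})$, so under the logistic model Proposition~\ref{prop:clt} requires no rate for $\hat\mu_j$. The proposition remains valid when $\hat\mu_j$ is fitted on the other fold, although the rule is then not outcome-blind. Second, the lower bound concerns the estimator \eqref{eq:est}. It does not cover regression adjustment, a variable number of matches, or matches chosen using the outcomes being averaged. Third, we treat only the average treatment effect. The effect among the treated needs a separate analysis, because its efficiency bound depends on what is known about the propensity score \citep{hahn1998}.

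\appendix

\section{Preliminaries}

A subscript $i$ on a function denotes its value at $O_i$, as in $\sigma_i^2$ or $\omega_{0,i}$. The letter $Z$ denotes a standard normal variable independent of everything else. We use three standard facts.

\begin{enumerate}[(F1)]
\item If $X_1,X_2,\ldots$ are finitely many independent centered variables and $2<\nu'\leq3$, then for real $z$,
\[
\Big|E\exp\Big(\ii z\sum_lX_l\Big)-\exp\Big(-\frac{z^2}2\sum_lEX_l^2\Big)\Big|\leq2|z|^{\nu'}\sum_lE|X_l|^{\nu'}.
\]
This follows by comparing each factor of both products with $1-z^2EX_l^2/2$.
\item Under Conditions~\ref{c:pos} and~\ref{c:mom}, the variables $Y$, $\varepsilon$ and $\mu_0(a,W)$ have finite $\nu$th moments. The sample maxima of their absolute values are therefore $o_P(n^{1/\nu})$.
\item If $P_n\in\mathcal P_n(r)$, the likelihood ratio of the sample has second moment at most $(1+r^2/n)^n\leq e^{r^2}$ under $P_0$. By the Cauchy--Schwarz inequality, events whose probability vanishes under $P_0$ also have vanishing probability under $P_n$.
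\end{enumerate}

\section{Proof of Theorem~\ref{thm}}

Part (b) follows from Propositions~\ref{prop:clt} and~\ref{prop:aug}, which are proved below, and from (F3). Here we prove part (a).

Define the bounded nonnegative functions of $(a,w)$
\[
m:=\lfloor M\omega_0\rfloor,\qquad b:=(2m+1)/M,\qquad d:=m(m+1)/M^2 .
\]
If $M\omega$ is an integer, then $(M\omega-m)(M\omega-m-1)\geq0$. Together with the definition of $\varphi$, this gives
\begin{equation}\label{eq:chord}
\omega^2\geq b\omega-d\quad\text{whenever }M\omega\in\mathbb Z,\qquad\qquad b\omega_0-d=\omega_0^2+\varphi(M\omega_0)/M^2 .
\end{equation}
The idea is to perturb the outcome regression in the direction determined by $b$, instead of the usual direction determined by $\omega_0$.

Fix $T\geq1$ and write $[x]_T:=xI\{|x|\leq T\}$. Let $\sigma_T^2:=E_0([\varepsilon]_T^2\mid A,W)$, and define the bounded scores
\[
s_1:=[\tau_0(W)-\psi_0]_T-E_0[\tau_0(W)-\psi_0]_T,\qquad s_2:=(2A-1)\,b\,\{[\varepsilon]_T-E_0([\varepsilon]_T\mid A,W)\}.
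\]
Then $E_0(s_2\mid A,W)=0$ and $E_0(\varepsilon s_2\mid A,W)=(2A-1)b\sigma_T^2$. With $\kappa(x):=\log E_0e^{xs_1}$ and $u=(u_1,u_2)\in\mathbb R^2$, let
\[
\frac{dP_{n,u}}{dP_0}:=\exp\{n^{-1/2}u_1s_1-\kappa(n^{-1/2}u_1)\}\,(1+n^{-1/2}u_2s_2),
\]
where the last factor is replaced by one if $|u_2|\,\|s_2\|_\infty>n^{1/2}/2$. The first factor changes only the law of $W$, and the second only the law of $Y$ given $(A,W)$. Hence, for each bounded set of values of $u$, there is an $r$ such that $P_{n,u}\in\mathcal P_n^0(r)$ for all $u$ in the set and all large $n$. For fixed $u$ and large $n$, the outcome regression under $P_{n,u}$ is $\mu_0+n^{-1/2}u_2(2a-1)b\sigma_T^2$. Therefore
\[
n^{1/2}\{\psi(P_{n,u})-\psi_0\}\to u_1\dot\psi_1+u_2\dot\psi_2,\qquad \dot\psi_1:=E_0(\tau_0s_1),\qquad\dot\psi_2:=E_0(\omega_0b\sigma_T^2).
\]
Let $F_{n,T}$ be the law of $n^{1/2}\{\psi_n-\psi(P_{n,u})\}$ when $u_1$ and $u_2$ are independent $N(0,T^2)$ variables and, given $u$, the sample is drawn from $P_{n,u}$. A hat on a distribution denotes its characteristic function.

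\begin{lemma}\label{lem:mix}
There are constants $v_T\geq0$, with $v_T\to\Sigma_M$ as $T\to\infty$, such that the following holds. For every outcome-blind 1:$M$ matching estimator and every $T$, there are random variables $X_n$ with
\[
\hat F_{n,T}(z)=e^{-z^2v_T/2}\,Ee^{\ii zX_n}+o(1)\qquad\text{for each }z\in\mathbb R .
\]
\end{lemma}

\begin{proof}
Let $\mathcal F_n$ be generated by $U_n$ and $(W_i,A_i)_{i\leq n}$, and let $\mathcal I:=\{i:\omega_i\leq\log n\}$. This set is $\mathcal F_n$-measurable, and by \eqref{eq:weights} it omits at most $2n/\log n$ indices. Write
\[
n^{1/2}(\psi_n-\psi_0)=B_n+Q_n,\qquad Q_n:=n^{-1/2}\sum_{i\in\mathcal I}(2A_i-1)\omega_i\varepsilon_i .
\]
The term $B_n$ is determined by $\mathcal F_n$ and $(Y_i)_{i\notin\mathcal I}$. Thus $B_n$ and $Q_n$ are independent given $\mathcal F_n$, under every $P_{n,u}$. Put
\[
C_n:=\frac1n\sum_{i\in\mathcal I}\omega_ib_i\sigma^2_{T,i},\qquad V_n:=\frac1n\sum_{i\in\mathcal I}\omega_i^2\sigma_i^2 .
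\]

\emph{Step 1: fixed $u$.} Under $P_{n,u}$ and given $\mathcal F_n$, the mean of $Q_n$ is $u_2C_n$ for large $n$. The conditional variance of $\varepsilon_i$ is $\sigma_i^2\{1+O(n^{-1/2})\}$ uniformly in $i$, so that of $Q_n$ is $V_n+O_P(n^{-1/2}\log^2n)$. With $\nu':=\min(\nu,3)$, the conditional centered absolute moments of order $\nu'$ of the summands of $Q_n$ have a sum with expectation $O(n^{1-\nu'/2}\log^{\nu'}n)=o(1)$. By (F1),
\[
E_{P_{n,u}}(e^{\ii zQ_n}\mid\mathcal F_n)=\exp(\ii zu_2C_n-z^2V_n/2)+o_P(1).
\]
The law of the variables generating $\mathcal F_n$ does not depend on $u_2$. Given $\mathcal F_n$, the chi-square divergence of the law of $(Y_i)_{i\notin\mathcal I}$ from its law when $u_2=0$ is at most $(1+u_2^2\|s_2\|_\infty^2/n)^{2n/\log n}-1$, which tends to zero. Consequently,
\[
E_{P_{n,u}}e^{\ii zn^{1/2}\{\psi_n-\psi(P_{n,u})\}}
=E_{P_{n,(u_1,0)}}\exp\big\{\ii z(B_n-u_1\dot\psi_1)+\ii zu_2(C_n-\dot\psi_2)-z^2V_n/2\big\}+o(1).
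\]

\emph{Step 2: averaging over $u$.} Let $\bar E$ denote expectation when $u_1\sim N(0,T^2)$ and the sample is drawn from $P_{n,(u_1,0)}$. We integrate the last display over $u$, using dominated convergence for the error, and obtain
\[
\hat F_{n,T}(z)=\bar E\exp\big[\ii z(B_n-u_1\dot\psi_1)-z^2\{V_n+T^2(C_n-\dot\psi_2)^2\}/2\big]+o(1).
\]
Under $\bar E$, the density of $u_1$ given the sample and $U_n$ is proportional to
\[
\exp\{u_1S_n-n\kappa(n^{-1/2}u_1)-u_1^2/(2T^2)\},\qquad S_n:=n^{-1/2}\sum_{i=1}^ns_{1,i}.
\]
We have $\kappa\geq0$ and $n\kappa(n^{-1/2}u_1)\to u_1^2E_0(s_1^2)/2$. Set $\rho:=\{E_0(s_1^2)+T^{-2}\}^{-1}$. By dominated convergence, the total variation distance between this conditional law and $N(\rho S_n,\rho)$ tends to zero, uniformly over bounded sets of values of $S_n$. The sequence $S_n$ is tight, since given $u_1$ its absolute mean is at most $|u_1|\,\|s_1\|_\infty^2$ and its variance is at most $\|s_1\|_\infty^2$. It follows that
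\begin{equation}\label{eq:mix}
\hat F_{n,T}(z)=\bar E\exp\{\ii z(B_n-\rho\dot\psi_1S_n)-z^2H_n/2\}+o(1),\qquad H_n:=\rho\dot\psi_1^2+V_n+T^2(C_n-\dot\psi_2)^2 .
\end{equation}

\emph{Step 3: integrality.} Since $\sigma^2\geq\sigma_T^2$ and $d\geq0$, relations \eqref{eq:weights} and \eqref{eq:chord} give
\[
V_n\geq C_n-\frac1n\sum_{i=1}^nd_i\sigma_{T,i}^2=C_n-E_0(d\sigma_T^2)+o_P(1)
\]
under $\bar E$. Applying $x+T^2x^2\geq-1/(4T^2)$ to $x=C_n-\dot\psi_2$, and using $H_n\geq0$, we find that $H_n\geq v_T+o_P(1)$, where
\[
v_T:=\max\Big[0,\ \rho\dot\psi_1^2+E_0\{(b\omega_0-d)\sigma_T^2\}-\frac1{4T^2}\Big].
\]
We may thus replace $H_n$ by $\max(H_n,v_T)$ in \eqref{eq:mix}. This gives the stated expansion, with
\[
X_n:=B_n-\rho\dot\psi_1S_n+\{\max(H_n-v_T,0)\}^{1/2}Z .
\]
As $T\to\infty$, both $\dot\psi_1$ and $E_0(s_1^2)$ tend to $\var_0\{\tau_0(W)\}$, and so does $\rho\dot\psi_1^2$; if this variance is zero, then $\dot\psi_1=0$. Finally, $\sigma_T^2$ increases to $\sigma^2$, so \eqref{eq:chord} shows that $v_T\to\Sigma_M$.
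\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(a)]
Suppose first that $\psi_n$ is regular with limit $F$. By dominated convergence, $\hat F_{n,T}\to\hat F$ pointwise. Lemma~\ref{lem:mix} then shows that the continuous function $\hat F(z)e^{z^2v_T/2}$ is a pointwise limit of characteristic functions, so by L\'evy's theorem it is one itself. Letting $T\to\infty$ shows in the same way that $\hat F(z)e^{z^2\Sigma_M/2}$ is a characteristic function. This is the convolution statement.

Now let $\psi_n$ be any outcome-blind estimator, and let $\ell_r(x):=\min(x^2,r)$. The function $r-\ell_r$ is continuous with compact support, so it is a uniform limit of Fourier transforms of integrable functions. By Lemma~\ref{lem:mix} and dominated convergence, with $Z$ independent of $X_n$,
\[
\int\ell_r\,dF_{n,T}=E\ell_r(X_n+v_T^{1/2}Z)+o(1)\geq E\ell_r(v_T^{1/2}Z)+o(1).
\]
The inequality holds because a shift cannot increase the probability that a centered normal law gives to a symmetric interval. Given $\epsilon>0$, take a bounded set of values of $u$ with prior probability at least $1-\epsilon$. The corresponding $P_{n,u}$ belong to $\mathcal P_n^0(r')$ for some $r'\geq r$ and all large $n$. The quantity whose limit defines $\mathcal R$ is nondecreasing in $r$, so $\mathcal R(\psi_n)\geq E\ell_r(v_T^{1/2}Z)-r\epsilon$. Let $\epsilon\to0$, then $T\to\infty$, and then $r\to\infty$.
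\end{proof}

\section{Proof of Corollary~\ref{cor}}

\begin{proof}
(a) By Theorem~\ref{thm}, the maximum is $\sigma^2_M-\Sigma_M$, and \eqref{eq:delta} turns this into the stated expression. Put $x:=M\omega_0$, so that $x>M$ and $m=\lfloor x\rfloor\geq M$. Then
\[
\frac{\varphi(x)}{M^2}\leq\frac{x-M}{M^2}<\frac{(x-M)(x+M)}{2M^3}=\frac{\omega_0^2-1}{2M}.
\]
Hence $\Delta_M<\delta_M^\circ\leq\delta_M$ if $E_0(\sigma^2)>0$. Otherwise $\Delta_M=\delta^\circ_M=0$.

(b) The first bound follows from $\varphi\leq1/4$. For the second, note that
\[
x^2-4m(m+1)\varphi(x)=\{(2m+1)x-2m(m+1)\}^2\geq0 .
\]
Since $m\geq M$, this gives $\Delta_M\leq E_0(\omega_0^2\sigma^2)/\{4M(M+1)\}$.

(c) The function $\varphi$ vanishes exactly on the integers, which gives the first claim. If $\pi_0(W)$ has a density, then the finite measure $B\mapsto E_0[\sigma^2I\{\omega_0\in B\}]$ has a Lebesgue density $f$, and $M^2\Delta_M=\int\varphi(My)f(y)\,dy$. The function $\varphi$ is bounded and has period one and mean $1/6$. Approximating $f$ in $L^1$ by step functions shows that the integral tends to $\frac16\int f=E_0(\sigma^2)/6$.
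\end{proof}

\section{Supporting lemmas of Proposition~\ref{prop:clt}}

In this section, Conditions~\ref{c:pos}, \ref{c:mom} and~\ref{c:tune} hold and the sample is drawn from $P_0$. Let $\mathcal G_j$ be generated by the covariates in fold $j$ and all data in the other fold. The blocks of fold $j$ are $\mathcal G_j$-measurable. Given $\mathcal G_j$, the treatments in fold $j$ are independent Bernoulli variables with means $\pi_0(W_i)$.

For a function $f$ on $\mathcal W$, let $\bar f_c$ be its average over block $c$, and define the seminorm
\[
|f|_c^2:=\sum_{i\in c}\{f(W_i)-\bar f_c\}^2=\frac1{2n_c}\sum_{i,l\in c}\{f(W_i)-f(W_l)\}^2 .
\]
Let $\Omega_c$ be the event that $\min(n_{c,0},n_{c,1})\geq\eta n_c/2$, and let $\Omega:=\bigcap_c\Omega_c$. We take $n$ so large that $\eta k/2>2M$.

\begin{lemma}\label{lem:grid}
On $\Omega$, the weights in arm $a$ of block $c$ have average $\bar\omega:=n_c/n_{c,a}$, are at most $2+4/\eta$, and satisfy
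\[
\frac1{n_{c,a}-1}\sum_{i\in c:\,A_i=a}(\omega_i-\bar\omega)^2=\frac{\varphi(M\bar\omega)}{M^2}+O(1/k),
\]
with a constant depending only on $M$ and $\eta$.
\end{lemma}

\begin{proof}
Write $N:=n_{c,a}$ and $N':=n_{c,1-a}$. The counts $K_i$ in arm $a$ sum to $MN'$, which gives the average. Control positions and their midpoints are rational, whereas treated positions and their midpoints are irrational. Hence no ties occur.

The positions of arm $a$ are exactly the points in $(0,1]$ of a lattice with spacing $1/N$, and likewise for the other arm with spacing $1/N'$. Each point of $(0,1]$ lies in a half-open subinterval of length $M/N$, and such an interval contains $M$ positions of arm $a$. A unit of arm $a$ can therefore serve only units within distance $M/N$. Thus $K_i\leq2MN'/N+1$, which gives the bound on the weights.

Let $t_{(1)}<\cdots<t_{(N)}$ be the positions of arm $a$, and let $M<l\leq N-M$. The position $t_{(l)}$ is among the $M$ nearest to a position $t$ of the other arm if and only if
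\[
(t_{(l-M)}+t_{(l)})/2<t<(t_{(l)}+t_{(l+M)})/2 .
\]
This interval lies in $(0,1]$, has length $M/N$, and has endpoints outside the other lattice. It therefore contains $\lfloor MN'/N\rfloor$ or $\lceil MN'/N\rceil$ positions of the other arm. With $x:=M\bar\omega=M+MN'/N$ and $m:=\lfloor x\rfloor$, we conclude that $y_i:=M\omega_i\in\{m,m+1\}$ for all but at most $2M$ units of the arm. Now sum the identity
\[
(y_i-x)^2=\varphi(x)+(2m+1-2x)(y_i-x)+(y_i-m)(y_i-m-1)
\]
over the arm. The middle terms sum to zero, and the last terms sum to $O(1)$. Dividing by $M^2(N-1)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:blocks}
For $a\in\{0,1\}$ and $f:=\mu_0(a,\cdot)$,
\begin{equation}\label{eq:blocks}
\sum_c|f|_c^2=o_P(n),\qquad\sum_c|\pi_0|_c^2=o_P(n),\qquad\sum_c|f|_c\,|\pi_0|_c=o_P(n^{1/2}).
\end{equation}
Moreover, $P_0(\Omega)\to1$, and for every nonnegative $P_0$-integrable function $h$,
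\begin{equation}\label{eq:wconv}
\frac1n\sum_{i=1}^n|\bar\omega_i-\omega_{0,i}|\,h(O_i)=o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat the blocks of one fold $j$. Let $f^*:=\max_i|f(W_i)|$. By (F2) and Condition~\ref{c:tune}, $kLf^*=o_P(n^{1/2})$ and $f^*=o_P(n^{1/2})$. Call a block mixed if $g_j$ is not constant on it. There are at most $L$ mixed blocks. Their contributions to the three sums are at most $2kL(f^*)^2$, $2kL$ and $2kLf^*$, all of which are negligible.

Let $\sum'$ denote a sum over the other blocks. Functions of $g_j$ are constant on each of these, so Markov's inequality given the other fold yields
\[
{\sum}'|f|_c^2=O_P(1)\,n\beta_j^2,\qquad{\sum}'|\pi_0-\hat\pi_j|_c^2=O_P(1)\,n\alpha_j^2 .
\]
Each stratum is sorted by $\hat\pi_j$, so the ranges of $\hat\pi_j$ over these blocks are at most one and sum to at most $L$. Hence $\sum'|\hat\pi_j|_c^2\leq2kL$ and $\sum'|f|_c|\hat\pi_j|_c\leq2kLf^*$. Now \eqref{eq:blocks} follows from $|\pi_0|_c\leq|\hat\pi_j|_c+|\pi_0-\hat\pi_j|_c$, the Cauchy--Schwarz inequality and Condition~\ref{c:tune}.

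Let $\bar A_c:=n_{c,1}/n_c$, and let $\bar\pi_c$ be the block average of $\pi_0$. Hoeffding's inequality given $\mathcal G_j$ and a union bound give
\[
P_0\Big(\max_c|\bar A_c-\bar\pi_c|>\epsilon\Big)\leq2ne^{-2k\epsilon^2}\to0\qquad\text{for each }\epsilon>0.
\]
Thus $P_0(\Omega)\to1$. On $\Omega$ we have $|\bar\omega_i-\omega_{0,i}|\leq2\eta^{-2}|\bar A_{c(i)}-\pi_0(W_i)|$. The last display and the second part of \eqref{eq:blocks} therefore give \eqref{eq:wconv} for bounded $h$. Since $|\bar\omega_i-\omega_{0,i}|\leq2/\eta$ on $\Omega$, truncation extends it to integrable $h$.
\end{proof}

\begin{lemma}\label{lem:balance}
For $a\in\{0,1\}$, $\ \sum_{i=1}^n[I\{A_i=a\}\bar\omega_i-1]\,\mu_0(a,W_i)=o_P(n^{1/2})$.
\end{lemma}

\begin{proof}
By symmetry take $a=1$, and consider one fold $j$. All expectations in this proof are conditional on $\mathcal G_j$. For a block $c$, write $f:=\mu_0(1,\cdot)$, $e_i:=f(W_i)-\bar f_c$ and $\pi_i:=\pi_0(W_i)$. Let $H(N):=n_c/N$ if $\min(N,n_c-N)\geq\eta n_c/2$, and $H(N):=0$ otherwise. On $\Omega_c$, the contribution of the block to the sum is
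\[
\xi_c:=H(n_{c,1})\sum_{i\in c}A_ie_i .
\]
Let $\chi_i:=E\{A_iH(n_{c,1})\}$. For distinct $i,l\in c$, let $N_{il}$ count the treated units of the block other than $i$ and $l$. The difference $A_i-A_l$ is nonzero only when $n_{c,1}=1+N_{il}$. By independence,
\[
\chi_i-\chi_l=(\pi_i-\pi_l)\,E\{H(1+N_{il})\},\qquad\text{so}\qquad|\chi_i-\chi_l|\leq\frac2\eta|\pi_i-\pi_l| .
\]
Because the $e_i$ sum to zero, the Cauchy--Schwarz inequality gives
\[
|E\xi_c|=\Big|\frac1{2n_c}\sum_{i,l\in c}(e_i-e_l)(\chi_i-\chi_l)\Big|\leq\frac2\eta|f|_c|\pi_0|_c,
\]
and also
\[
E\xi_c^2\leq\frac4{\eta^2}E\Big(\sum_{i\in c}A_ie_i\Big)^2\leq\frac4{\eta^2}\big(|f|_c^2+|f|_c^2|\pi_0|_c^2\big).
\]
The $\xi_c$ are conditionally independent. Therefore
\[
E\Big(\sum_c\xi_c\Big)^2\leq\frac4{\eta^2}\sum_c|f|_c^2+\frac8{\eta^2}\Big(\sum_c|f|_c|\pi_0|_c\Big)^2=o_P(n)
\]
by \eqref{eq:blocks}. The claim follows from Markov's inequality and $P_0(\Omega)\to1$.
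\end{proof}

\begin{lemma}\label{lem:means}
For $a\in\{0,1\}$, $\ n^{-1}\sum_i\{\bar Y_{c(i),a}-\mu_0(a,W_i)\}^2=o_P(1)$. Consequently, $n^{-1}\sum_i|\hat\varepsilon_i^2-\varepsilon_i^2|=o_P(1)$.
\end{lemma}

\begin{proof}
Let $f:=\mu_0(a,\cdot)$, and let $\bar f_{c,a}$ and $\bar\varepsilon_{c,a}$ be averages over arm $a$ of block $c$. For $i\in c$,
\[
\bar Y_{c,a}-f(W_i)=(\bar f_{c,a}-\bar f_c)+\{\bar f_c-f(W_i)\}+\bar\varepsilon_{c,a}.
\]
On $\Omega_c$, the squares of the first term sum over the block to at most $(2/\eta)|f|_c^2$, and those of the second to $|f|_c^2$. Given $\mathcal G_j$ and the treatments in the fold $j$ containing $c$, the mean of $n_c\bar\varepsilon_{c,a}^2$ on $\Omega_c$ is at most $4\eta^{-2}k^{-1}\sum_{i\in c}\sigma_i^2$. Summing over blocks and using \eqref{eq:blocks} and $k\to\infty$ gives the first claim. It implies $n^{-1}\sum_i(\hat\varepsilon_i-\varepsilon_i)^2=o_P(1)$, and the Cauchy--Schwarz inequality gives the second.
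\end{proof}

\section{Proof of Proposition~\ref{prop:clt}}

\begin{proof}
Write $n^{1/2}(\hat\psi_n-\psi_0)=n^{1/2}(\bar\psi_n-\psi_0)+R_n$, where
\[
\bar\psi_n:=\frac1n\sum_i(2A_i-1)\bar\omega_iY_i,\qquad R_n:=n^{-1/2}\sum_i(2A_i-1)(\omega_i-\bar\omega_i)Y_i .
\]
The estimator $\bar\psi_n$ does not involve the random ranks. Steps 1 to 3 are carried out under $P_0$.

\emph{Step 1: the block estimator.} By Lemma~\ref{lem:balance},
\[
n^{1/2}(\bar\psi_n-\psi_0)=n^{-1/2}\sum_iD(O_i)+n^{-1/2}\sum_i(2A_i-1)(\bar\omega_i-\omega_{0,i})\varepsilon_i+o_P(1).
\]
Consider the part of the second term that comes from fold $j$. Given $\mathcal G_j$ and the treatments in that fold, it has mean zero and variance $n^{-1}\sum_{i\in\text{fold }j}(\bar\omega_i-\omega_{0,i})^2\sigma_i^2$. This is $o_P(1)$ by \eqref{eq:wconv}, since the weights are bounded on $\Omega$. Thus
\begin{equation}\label{eq:lin}
n^{1/2}(\bar\psi_n-\psi_0)=n^{-1/2}\sum_iD(O_i)+o_P(1).
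\end{equation}

\emph{Step 2: the rounding term.} Condition on a sample for which $\Omega$ holds. The weight of a unit depends on the ranks only through its own rank. Hence, within each pair $(c,a)$, the weights are a uniformly random permutation of a fixed list, and these permutations are independent. So $R_n$ is a sum of independent centered terms, one for each pair. By the variance formula for a linear permutation statistic and Lemma~\ref{lem:grid}, its conditional variance is
\[
\frac1n\sum_{c,a}\Big\{\frac1{n_{c,a}-1}\sum_{i\in c:A_i=a}(\omega_i-\bar\omega_i)^2\Big\}\sum_{i\in c:A_i=a}\hat\varepsilon_i^2
=\frac1n\sum_i\Big\{\frac{\varphi(M\bar\omega_i)}{M^2}+O(1/k)\Big\}\hat\varepsilon_i^2 .
\]
The function $\varphi$ is bounded and 1-Lipschitz. By Lemma~\ref{lem:means}, \eqref{eq:wconv} with $h=\varepsilon^2$, and the law of large numbers, this variance tends to $\Delta_M$ in probability. Each independent term is bounded by a constant times $kn^{-1/2}\max_i|Y_i|$, which is $o_P(1)$ by (F2) and Condition~\ref{c:tune}. The sum of the conditional absolute third moments is therefore $o_P(1)$, and (F1) gives
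\begin{equation}\label{eq:round}
E(e^{\ii zR_n}\mid O_1,\ldots,O_n)=e^{-z^2\Delta_M/2}+o_P(1).
\end{equation}

\emph{Step 3: the variance estimator.} Steps 1 and 2 imply that $\hat\psi_n\to\psi_0$ in probability. By Lemma~\ref{lem:means}, the first part of $\hat\Sigma_M$ tends in probability to $\var_0\{\tau_0(W)\}$. By Lemma~\ref{lem:means} and \eqref{eq:wconv}, the second part tends to $E_0(\omega_0^2\sigma^2)+\Delta_M$.

\emph{Step 4: local alternatives.} Let $P_n\in\mathcal P_n(r)$. By (F3), relations \eqref{eq:lin} and \eqref{eq:round} and the conclusion of Step 3 also hold under $P_n$. If $\mu_n$ is the outcome regression under $P_n$, a direct calculation gives
\[
\psi(P_n)-\psi_0-E_{P_n}D=\sum_{a=0}^1(2a-1)\,E_{P_n}\big[\{1-\omega_0(a,W)P_n(A=a\mid W)\}\{\mu_n(a,W)-\mu_0(a,W)\}\big].
\]
The first factor in the expectation is uniformly $O(n^{-1/2})$, and the second is at most $O(n^{-1/2})\,\sigma(a,W)$ in absolute value. The right-hand side is thus $O(1/n)$, and under $P_n$,
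\[
n^{1/2}\{\hat\psi_n-\psi(P_n)\}=n^{-1/2}\sum_i\{D(O_i)-E_{P_n}D\}+R_n+o_P(1).
\]
Since $dP_n/dP_0\to1$ uniformly, Lindeberg's theorem shows that the first term tends in law to $N(0,\sigma^2_{NP})$. Conditioning on the sample and using \eqref{eq:round}, we see that the characteristic function of the sum of the two terms tends to $\exp\{-z^2(\sigma^2_{NP}+\Delta_M)/2\}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:aug}}\label{app:aug}

\begin{proof}
For $x\in(0,1)^n$, let $G(x):=n^{-1}\sum_i(A_i-x_i)\logit x_i$. We will construct a vector $\pi^*\in(0,1)^n$ that reproduces the matches of Algorithm~\ref{alg} and satisfies
\begin{equation}\label{eq:score}
\sum_iW_i(A_i-\pi_i^*)=0,\qquad G(\pi^*)=0 .
\end{equation}
The $W_i$ are almost surely distinct, so we may then define $q_n(W_i):=\logit\pi_i^*$, with $q_n:=0$ elsewhere. Equations \eqref{eq:score} are the likelihood equations of $\mathcal M(q_n)$ at $(\theta,\gamma)=(0,1)$. The log-likelihood is strictly concave in the vector of linear predictors. Hence $(0,1)$ is a maximizer, and every maximizer has fitted values $\pi^*$.

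All assertions below hold with probability tending to one, and we work on $\Omega$. If the construction fails, we set $q_n:=0$.

\emph{Step 1: the linear equations.} Let $\bar W_i$, $\bar A_i$ and $y_i$ be the averages of $W$, $A$ and $\hat\pi_j(W)$ over the block of unit $i$, where $j$ is its fold. Every $y_i$ lies in $[\eta/2,1-\eta/2]$. As in the proof of Lemma~\ref{lem:blocks}, the ranges of $\hat\pi_j$ over all blocks of fold $j$ sum to at most $2L$. Therefore
\begin{equation}\label{eq:y}
\frac1n\sum_i|y_i-\pi_0(W_i)|=O(kL/n)+O_P(n^{-1/2})=O_P(n^{-1/2}).
\end{equation}
Suppose that $v_1,\ldots,v_n$ are bounded by a constant with probability tending to one, and that $v_i$ is $\mathcal G_j$-measurable for $i$ in fold $j$. Then \eqref{eq:y} and Chebyshev's inequality given $\mathcal G_j$ yield
\begin{equation}\label{eq:orth}
\frac1n\sum_iv_i(A_i-y_i)=O_P(n^{-1/2}).
\end{equation}
All but at most $2L$ blocks lie in a single cube, so $\Gamma:=n^{-1}\sum_iW_i\bar W_i^\top$ tends in probability to the invertible matrix $E_0(WW^\top)$. For $v\in\mathbb R^n$, define
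\[
(\Pi v)_i:=\bar W_i^\top\Gamma^{-1}\frac1n\sum_lW_lv_l .
\]
The vector $\Pi v$ is constant on blocks and satisfies $\sum_iW_i(v-\Pi v)_i=0$. Its sup norm is at most a constant times the Euclidean norm of $n^{-1}\sum_lW_lv_l$. Let $\mathcal X$ be the affine space of vectors $x$ that are constant on blocks and satisfy $\sum_iW_i(A_i-x_i)=0$. For $s=\pm s_n$, where $s_n:=n^{-1/2}\log^3n$, put
\[
y^s:=y+s(\bar A-y),\qquad x^s:=y^s+\Pi(A-y^s)\in\mathcal X .
\]
We have $\sum_iW_i(\bar A_i-y_i)=\sum_i\bar W_i(A_i-y_i)$. Applying \eqref{eq:orth} to the coordinates of $W_i$ and $\bar W_i$ thus gives $\|x^s-y^s\|_\infty=O_P(n^{-1/2})$.

\emph{Step 2: $G$ changes sign on $\mathcal X$.} Since $y$ and $y^s$ are constant on blocks,
\[
\frac{G(y^s)}{1-s}=\frac1n\sum_i(A_i-y_i)\logit y_i+\frac1n\sum_i(\bar A_i-y_i)(\logit y_i^s-\logit y_i).
\]
The first term is $O_P(n^{-1/2})$ by \eqref{eq:orth}. The derivative of $\logit$ is at least $4$, so the second term has the sign of $s$ and absolute value at least $4s_nn^{-1}\sum_i(\bar A_i-y_i)^2$.

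By the Berry--Esseen theorem and Condition~\ref{c:pos}, there is an $\epsilon_0>0$ such that, for large $n$, each block of fold 1 satisfies $n_c(\bar A_c-y_c)^2\geq\epsilon_0$ with probability at least $1/2$ given $\mathcal G_1$. These events are conditionally independent, and there are $\{1+o(1)\}n/(2k)$ of them, so at least a quarter of them occur. Hence $n^{-1}\sum_i(\bar A_i-y_i)^2\geq\epsilon_0/(10k)$.

On $[\eta/4,1-\eta/4]^n$, the function $G$ is Lipschitz for the sup norm, with a constant depending only on $\eta$. Since $s_n/k\sim n^{-1/2}\log n$, there is an $\epsilon_1>0$ such that
\begin{equation}\label{eq:sign}
G(x^{s_n})\geq\epsilon_1n^{-1/2}\log n,\qquad G(x^{-s_n})\leq-\epsilon_1n^{-1/2}\log n .
\end{equation}

\emph{Step 3: inserting the positions.} For $x\in\mathcal X$, let $\gap(x):=\min_{c\neq c'}|x_c-x_{c'}|$, where $x_c$ is the value of $x$ on block $c$. With $t:=(t_1,\ldots,t_n)$, define the continuous map
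\[
\Phi(x):=x+\frac{\gap(x)}{n(1+\|t-\Pi t\|_\infty)}\,(t-\Pi t).
\]
Then $\Phi(x)$ satisfies the first equation in \eqref{eq:score}, and $\|\Phi(x)-x\|_\infty\leq\gap(x)/n$. Draw $x^+$ and $x^-$ independently and uniformly from the sup norm balls in $\mathcal X$ of radius $1/n$ around $x^{s_n}$ and $x^{-s_n}$. The segment from $x^-$ to $x^+$ and its image under $\Phi$ lie in $[\eta/4,1-\eta/4]^n$. By \eqref{eq:sign}, $G\{\Phi(x^-)\}<0<G\{\Phi(x^+)\}$. Let $x^*$ be the first zero of $G\circ\Phi$ on the segment, and set $\pi^*:=\Phi(x^*)$.

This vector satisfies \eqref{eq:score}. Also $\|\pi^*-y\|_\infty=O_P(s_n)$, which together with \eqref{eq:y} gives the rate claimed in the proposition.

\emph{Step 4: $\gap(x^*)>0$ for almost every draw of $x^+$ and $x^-$.} If $\gap(x^*)=0$, then $\Phi(x^*)=x^*$. In that case, for some $c\neq c'$, the point $x^*$ belongs to
\[
\mathcal N:=\{x\in\mathcal H\cap(0,1)^n:G(x)=0\},\qquad\mathcal H:=\{x\in\mathcal X:x_c=x_{c'}\}.
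\]
There are finitely many pairs, so it suffices to show for each of them that the segment almost surely misses $\mathcal N$.

Let $1_c$ be the indicator vector of block $c$. The vector $1_c-\Pi1_c$ is parallel to $\mathcal X$, and it takes different values on $c$ and $c'$ because $\|\Pi1_c\|_\infty=O(k/n)$ uniformly in $c$. Thus $\mathcal H$ is a hyperplane of $\mathcal X$. It has positive dimension, since the number of blocks diverges while $p$ is fixed.

On $\mathcal X\cap(0,1)^n$ we have $G(x)=n^{-1}\sum_{c''}n_{c''}(\bar A_{c''}-x_{c''})\logit x_{c''}$. Every block contains both arms, so each summand is bounded above and tends to $-\infty$ as its argument tends to $0$ or $1$. If the convex set $\mathcal H\cap(0,1)^n$ is nonempty, it extends to the boundary of the cube. Hence $G$ is a nonconstant real-analytic function on it, and its zero set $\mathcal N$ is Lebesgue null in $\mathcal H$.

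Almost surely $x^+\notin\mathcal H$. Given such an $x^+$, the segment can meet $\mathcal N$ only if $x^-$ lies in the image of $\mathcal N\times\mathbb R$ under $(x,\lambda)\mapsto x^++\lambda(x-x^+)$. This is a smooth map from $\mathcal H\times\mathbb R$ to $\mathcal X$, which have the same dimension, so the image is null in $\mathcal X$. Therefore $x^-$ almost surely avoids it.

\emph{Step 5: the matches agree.} Two entries of $\pi^*$ in the same block differ by at most $2\gap(x^*)/n$. Two entries in different blocks differ by at least $(1-2/n)\gap(x^*)$, which is larger when $n>4$. Each block has at least $M$ units in each arm, so nearest-neighbor matching on $\pi^*$ stays within blocks. Within a block, $\Pi t$ is constant, so $\pi_i^*$ is a strictly increasing affine function of $t_i$. The matches are therefore those of Algorithm~\ref{alg}, and $\psi_n(\pi_n^*)=\hat\psi_n$.
\end{proof}

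\end{document}
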